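# A short proof of the convergence of Gaussian factor proxies in high-dimensional factor copulas

Claude

*Autonomous unpublished manuscript*

**Abstract:** Verhoijsen and Krupskiy introduced a model with Gaussian factors whose residuals follow a homogeneous one-factor copula. Their main theorem says that, with at most three Gaussian factors and a condition on the lengths and angles of the differenced loading vectors, optimally weighted proxies converge in $L_2$ to the factors as the dimension $d$ grows. We give a short proof based on the Cauchy–Schwarz inequality and the triangle inequality for angles, in which no inverse or determinant is evaluated. The proof uses only part of the original hypotheses and gives an explicit error bound of order $1/d$. An example shows that the same condition on the loadings is insufficient for four Gaussian factors.

**Keywords:** factor copulas, factor scores, proxy variables, high-dimensional inference

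**MSC 2020:** Primary 62H05, 62H25, secondary 62H12

## 1 Introduction

A factor model explains the dependence among $d$ observed variables through a small number of latent ones. A basic question is whether the latent variables can be recovered as $d$ grows. For linear models, the study of this question goes back at least to Guttman [7]. With loading matrix $\Lambda$ and residual covariance matrix $\Psi$, the usual factor scores converge in mean square exactly when the smallest eigenvalue of $\Lambda^T\Psi^{-1}\Lambda$ diverges [8,12]; see [3,11] for recent treatments. For the factor copulas of [9], Krupskii and Joe [10] showed that simple averages can stand in for the latent variables, and Fan and Joe [5] studied proxies based on conditional expectations.

Verhoijsen and Krupskiy [13] combined the two kinds of model by letting the residuals of a Gaussian $p$-factor model follow a one-factor copula. Their inference method rests on Theorem 3.5 in [13], which gives $L_2$ convergence of the Gaussian factor proxies for $p\le3$ under a condition on the lengths and angles of the differenced loading vectors. Their proof, the only one we know of, applies Woodbury's formula, inverts the residual covariance matrix, and expands the resulting quadratic forms in $1/d$. It then inverts a $p\times p$ matrix for each of $p=1,2,3$, and in the last case factorises a Gram determinant into a product of sines. The eigenvalue criterion above could replace part of this calculation, but it would still have to be verified from the angle condition.

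This article gives a proof that needs none of these steps. We write down one linear combination of the data in which the other Gaussian factors and the common part of the residuals cancel. The optimal proxy does at least as well, so its error is controlled by the distance from one centred loading vector to the span of the others. That distance is bounded below directly: three coplanar vectors have no slack in one of the assumed angle inequalities, and turning one vector through an angle $\theta$ creates slack of at most $2\theta$.

The tools are classical. The comparison proxy is Bartlett's score [4] for a regression with an intercept, written in the residual form of Frisch and Waugh [6]. Centring the loadings to deal with a common additive effect is familiar from panel data (see Section 3 in [2]). The maximal correlation property of regression weights is in Section 2.5 of [1], and the mean square errors of different scores are compared in [8]. Our contribution is to combine these devices with the elementary angle argument. The proofs do not rely on any result from the works cited.

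Section 2 recalls the model and the proxies, Section 3 states the results, and Section 4 contains a brief discussion. Appendix A examines the angle condition, and Appendix B contains the proofs.

## 2 Model outline and inference

### 2.1 Model outline

The model of [13] is

$$
X_j=\sum_{k=1}^p\lambda_{jk}Z_k+\gamma_j\epsilon_j,\qquad \gamma_j=\Big(1-\sum_{k=1}^p\lambda_{jk}^2\Big)^{1/2}>0,\qquad j=1,\dots,d. \tag{2.1}
$$

The factors $Z_1,\dots,Z_p$ are independent $N(0,1)$ variables. The residuals $\epsilon_j$ are $N(0,1)$, are conditionally independent given a latent variable $V\sim U(0,1)$, and are all linked to $V$ by the same fixed copula. The factors are independent of $(V,\epsilon)$, where $\epsilon=(\epsilon_1,\dots,\epsilon_d)^T$. The loadings may depend on $d$.

Write $X=(X_1,\dots,X_d)^T$, $\Sigma_X=\operatorname{Cov}(X)$, and $\Lambda_k=(\lambda_{1k},\dots,\lambda_{dk})^T=\operatorname{Cov}(X,Z_k)$. Any two distinct residuals have the same correlation $\eta$. Hence, with $\mathbf 1$ the vector of ones and $\|\cdot\|$ the Euclidean norm,

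$$
\operatorname{Var}(a^T\epsilon)=(1-\eta)\|a\|^2+\eta\,(a^T\mathbf 1)^2,\qquad a\in\mathbb R^d. \tag{2.2}
$$

The scaled loadings are $\delta_{jk}=\lambda_{jk}/\gamma_j$. Let $\delta_k=(\delta_{1k},\dots,\delta_{dk})^T$, let $\bar\delta_k$ be the average of its entries, and define the centred and the differenced loading vectors by

$$
c_k=\delta_k-\bar\delta_k\mathbf 1\in\mathbb R^d,\qquad \Delta_k=\big((\delta_{ik}-\delta_{jk})/d\big)_{i,j=1}^d\in\mathbb R^{d^2}.
$$

The angle between $\Delta_k$ and $\Delta_l$ is denoted by $\phi_{kl}\in[0,\pi]$.

### 2.2 Inference

When $\Sigma_X$ is invertible and $\Lambda_k\neq0$, the proxy for $Z_k$ used in [13] is

$$
\tilde Z_{kd}=w_{kd}^TX,\qquad w_{kd}=(\Lambda_k^T\Sigma_X^{-1}\Lambda_k)^{-1/2}\,\Sigma_X^{-1}\Lambda_k.
$$

It has mean zero, variance one, and covariance $(\Lambda_k^T\Sigma_X^{-1}\Lambda_k)^{1/2}$ with $Z_k$. Therefore

$$
\mathbb E[(\tilde Z_{kd}-Z_k)^2]=2-2(\Lambda_k^T\Sigma_X^{-1}\Lambda_k)^{1/2}. \tag{2.3}
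$$

The proxy for the copula factor is the average fitted residual,

$$
\tilde U_d=\frac1d\sum_{j=1}^d\frac1{\gamma_j}\Big(X_j-\sum_{k=1}^p\lambda_{jk}\tilde Z_{kd}\Big).
$$

Replacing the loadings and $\Sigma_X$ by estimates from a sample of size $n$ gives $\hat w_{knd}$, $\hat Z_{knd}$, and $\hat U_{nd}$. The vector $X$ may belong to that sample.

## 3 Theoretical results

We work under the following condition. The proofs are in Appendix B.

**Condition 3.1.** There are $\xi_0\in(0,1]$ and $d_0\in\mathbb N$ such that, for every $d>d_0$:

(i) $\Sigma_X$ is invertible;

(ii) $\|\Delta_k\|>\xi_0$ for $k=1,\dots,p$;

(iii) for all $k,l,h\in\{1,\dots,p\}$ with $l\ne k$ and $h\ne k$,

$$
\phi_{kl}+\phi_{kh}-\phi_{lh}>\xi_0\qquad\text{and}\qquad\phi_{kl}+\phi_{kh}+\phi_{lh}<2\pi-\xi_0.
$$

All three requirements are part of Condition 3.1 in [13]; the index convention in (iii) is discussed in Appendix A. Taking $\xi_0\le1$ loses nothing, since decreasing $\xi_0$ weakens the requirements. The condition in [13] also bounds the size of the scaled loadings and the entries of $\Sigma_X$. Those bounds are not needed for Theorem 3.3 below.

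The first result holds for any number of factors.

**Lemma 3.2.** (Comparison bound) *Let $\Sigma_X$ be invertible, and let $r_k$ be the component of $c_k$ orthogonal to $\operatorname{span}\{c_l:l\ne k\}$. If $r_k\ne0$, then*

$$
\mathbb E[(\tilde Z_{kd}-Z_k)^2]\le\frac{1-\eta}{\|r_k\|^2}.
$$

A lower bound on $\|r_k\|$ now gives Theorem 3.5 of [13]. The order $1/d$ also follows from the original proof; here it comes with an explicit constant.

**Theorem 3.3.** (Mean square convergence of the proxies) *Let $p\le3$ and let Condition 3.1 hold. For $k=1,\dots,p$ and every $d>d_0$,*

$$
\mathbb E[(\tilde Z_{kd}-Z_k)^2]\le\frac{2(1-\eta)}{d\,\xi_0^2\sin^2(\xi_0/2)}.
$$

*In particular, $\tilde Z_{kd}\to Z_k$ in $L_2$ as $d\to\infty$.*

The next two corollaries are the counterparts of Theorems 3.6 and 3.8 in [13]. The proof of Theorem 3.6 there uses two properties of the estimators: consistency and boundedness of the estimated weights. We do not study parameter estimation, so we state both as assumptions.

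**Corollary 3.4.** (Estimated weights) *Under the assumptions of Theorem 3.3, suppose that for each fixed $d>d_0$:*

*(a) the estimates of the loadings and of $\Sigma_X$ converge in probability to the true values as $n\to\infty$;*

*(b) $\|\hat w_{knd}\|$ is bounded by a non-random constant that does not depend on $n$.*

*Then $\lim_{d\to\infty}\lim_{n\to\infty}\mathbb E[(\hat Z_{knd}-Z_k)^2]=0$.*

**Corollary 3.5.** (The copula factor) *Under the assumptions of Theorem 3.3, suppose that the averages $\bar\delta_k$ stay bounded as $d\to\infty$, and let $m(v)=\mathbb E[\epsilon_1\mid V=v]$. Then*

$$
\mathbb E[(\tilde U_d-m(V))^2]=O(1/d).
$$

*If (a) also holds, then $\lim_{d\to\infty}\limsup_{n\to\infty}\Pr(|\hat U_{nd}-m(V)|>t)=0$ for every $t>0$. The function $m$ is non-decreasing if $\epsilon_1$ is stochastically increasing in $V$.*

## 4 Discussion

The proof of Theorem 3.3 uses only first and second moments, so neither normality nor the form of the linking copula plays a role in it. The residual correlation does no harm because, by (2.2), its common part disappears from any combination whose coefficients sum to zero.

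The restriction $p\le3$ belongs to the angle condition, which examines only three vectors at a time and is insufficient for $p=4$ (Example A.1). For arbitrary $p$ and invertible $\Sigma_X$, Lemma 3.2 supplies a replacement: the $k$th proxy converges whenever $\|r_k\|\to\infty$.

## Appendix

### A Scope of Condition 3.1(iii)

For $p=1$, part (iii) is empty. For $p=2$, necessarily $l=h$, and it reads

$$
\xi_0/2<\phi_{12}<\pi-\xi_0/2. \tag{A1}
$$

This is how the condition is used in the two-factor proof in [13], where it appears as $\sin^2\phi_{12}>\sin^2(\xi_0/2)$.

For $p=3$, the inequalities with distinct indices say that the four numbers

$$
\phi_{12}+\phi_{13}-\phi_{23},\quad\ \phi_{12}+\phi_{23}-\phi_{13},\quad\ \phi_{13}+\phi_{23}-\phi_{12},\quad\ 2\pi-\phi_{12}-\phi_{13}-\phi_{23} \tag{A2}
$$

all exceed $\xi_0$. Adding these numbers in pairs gives the inequalities with $l=h$, so allowing $l=h$ imposes nothing extra.

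**Example A.1.** Let $p=4$ and $\eta<1$, so that $\Sigma_X$ is invertible. Put $\delta_{jk}=3/4$ if $j\equiv k\pmod 4$, and $\delta_{jk}=-1/4$ otherwise. This corresponds to $\gamma_j=(4/7)^{1/2}$ and $\lambda_{jk}=\gamma_j\delta_{jk}$.

As $d\to\infty$, $c_k^Tc_l/d$ tends to $3/16$ for $k=l$ and to $-1/16$ for $k\neq l$. By (B1) below, $\|\Delta_k\|^2\to3/8$ and $\phi_{kl}\to\arccos(-1/3)\in(0,2\pi/3)$ for $k\ne l$. Thus Condition 3.1 holds for a small enough $\xi_0$.

However, $\sum_k\lambda_{jk}=0$ for every $j$, so the unit-variance variable $S=(Z_1+\dots+Z_4)/2$ is uncorrelated with $X$. For every $d$, it follows that

$$
\mathbb E[(\tilde Z_{kd}-Z_k)^2]\ge\operatorname{Cov}(\tilde Z_{kd}-Z_k,S)^2=1/4.
$$

### B Proofs

**Proof of Lemma 3.2.** Write $r=r_k$. As a combination of centred vectors, $r$ is orthogonal to $\mathbf 1$. Hence $r^T\delta_l=r^Tc_l$, which equals $\|r\|^2$ for $l=k$ and zero otherwise. Define $a\in\mathbb R^d$ by $a_j=r_{(j)}/(\gamma_j\|r\|^2)$, where $r_{(j)}$ is the $j$th entry of $r$. Then (2.1) gives

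$$
a^TX=Z_k+\frac{r^T\epsilon}{\|r\|^2}.
$$

By (2.2), the last term has variance $s=(1-\eta)/\|r\|^2$. Thus $a^T\Lambda_k=1$ and $a^T\Sigma_Xa=1+s$, and the Cauchy–Schwarz inequality yields

$$
1=(a^T\Lambda_k)^2\le(1+s)\,\Lambda_k^T\Sigma_X^{-1}\Lambda_k.
$$

By (2.3), the mean square error is at most $2-2(1+s)^{-1/2}$. This is at most $s$, because $(1+s)^{-1/2}\ge1-s/2$. $\square$

**Proof of Theorem 3.3.** Fix $d>d_0$ and, by symmetry, take $k=1$. Since the entries of each $c_l$ sum to zero,

$$
\Delta_l^T\Delta_h=\frac1{d^2}\sum_{i,j=1}^d(c_{il}-c_{jl})(c_{ih}-c_{jh})=\frac2d\,c_l^Tc_h. \tag{B1}
$$

So $\phi_{lh}$ is also the angle between $c_l$ and $c_h$, and $\|c_l\|^2>d\xi_0^2/2$ for every $l$. By Lemma 3.2, it is enough to show that

$$
\|r_1\|\ge\|c_1\|\sin(\xi_0/2).
$$

For $p=1$ this is clear, as $r_1=c_1$. Otherwise, let $u$ be the unit vector in $L=\operatorname{span}\{c_2,\dots,c_p\}$ pointing along the projection of $c_1$ onto $L$, or any unit vector in $L$ if that projection is zero. Let $\theta\in[0,\pi/2]$ be the angle between $c_1$ and $u$. Then $\|r_1\|=\|c_1\|\sin\theta$, so it suffices to prove $\theta>\xi_0/2$. For $p=2$, $\theta$ is $\phi_{12}$ or $\pi-\phi_{12}$, and (A1) applies.

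For $p=3$, the directions of $u,c_2,c_3$ lie on one unit circle and cut it into three arcs, possibly of length zero. If no arc is longer than $\pi$, the three pairwise angles sum to $2\pi$. Otherwise, one angle is the sum of the other two. In both cases, one of the four numbers in (A2) becomes zero when $c_1$ is replaced by $u$. This replacement leaves $\phi_{23}$ fixed and, by the triangle inequality for angles, changes each of $\phi_{12}$ and $\phi_{13}$ by at most $\theta$. The number in question exceeded $\xi_0$ before the replacement, so $2\theta>\xi_0$. $\square$

**Proof of Corollary 3.4.** Fix $d>d_0$. By (a) and continuity, $\hat w_{knd}\to w_{kd}$ in probability. We have

$$
(\hat Z_{knd}-\tilde Z_{kd})^2\le\|\hat w_{knd}-w_{kd}\|^2\,\|X\|^2.
$$

The right-hand side tends to zero in probability and, by (b), is bounded by a constant multiple of the integrable variable $\|X\|^2$. Dominated convergence gives $\hat Z_{knd}\to\tilde Z_{kd}$ in $L_2$. The inner limit therefore equals $\mathbb E[(\tilde Z_{kd}-Z_k)^2]$, and Theorem 3.3 applies. $\square$

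**Proof of Corollary 3.5.** As in [13], substituting (2.1) gives

$$
\tilde U_d-m(V)=\frac1d\sum_{j=1}^d\big(\epsilon_j-m(V)\big)-\sum_{k=1}^p\bar\delta_k(\tilde Z_{kd}-Z_k).
$$

The variables $\epsilon_j-m(V)$ have mean zero and variance at most one, and they are uncorrelated by conditional independence. The first term therefore has $L_2$ norm at most $d^{-1/2}$. The second has $L_2$ norm $O(d^{-1/2})$ by Theorem 3.3. This proves the first claim.

For fixed $d>d_0$, (a) and the continuous mapping theorem give $\hat U_{nd}\to\tilde U_d$ in probability. By Markov's inequality,

$$
\limsup_{n\to\infty}\Pr(|\hat U_{nd}-m(V)|>t)\le\Pr(|\tilde U_d-m(V)|>t/2)=O(1/d).
$$

The last claim holds because stochastically ordered distributions have ordered means. $\square$
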